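# On Dual-Only Correction of Multi-Block ADMM: Logarithmic Factors Are Unavoidable, and Suffice When the Blocks After the Second Are Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma relaxed several customized proximal point algorithms by correcting only the dual variable, and obtained an $\mathcal O(1/t)$ rate for problems with one or two blocks. We ask how far this extends when the prediction step is a Gauss–Seidel sweep over $m\ge3$ blocks with one multiplier per sweep. We prove that the $\mathcal O(1/t)$ rate is lost. Let any deterministic rule choose the multipliers and penalty parameters from all previous iterates. Then, for every $t$, there is a normalized problem with linear objectives on which every blockwise average of the first $t$ iterates has error $\Omega((\ln t)^{m-2}/t)$. If the blocks after the second are bounded, a lower bound $\Omega(\ln t/t)$ remains. For that class we construct a linear dual correction with memory whose ergodic error is $\mathcal O((\ln t)^{m-3/2}/t)$ when its parameters are chosen for the horizon $t$. For three blocks, the two bounds differ by a factor of order $\sqrt{\ln t}$.

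**Keywords.** Convex minimization, Alternating direction method of multipliers, Dual correction, Lower complexity bound, Variational inequality.

## 1 Introduction

We consider the separable convex problem

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ \ x\in\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_m\Big\},\tag{1.1}$$

where each $\theta_i:\Re^{n_i}\to\Re$ is convex and each $\mathcal X_i$ is closed and convex. We assume that the Lagrangian $\theta(x)-\lambda^T(Ax-b)$ has a saddle point $w^*=(x^*,\lambda^*)$ and that the subproblems below are solvable. Saddle points are the solutions of the variational inequality (VI)

$$\theta(x)-\theta(x^*)+(w-w^*)^TF(w^*)\ge0\quad\forall\,w=(x,\lambda),\ x\in\mathcal X,\qquad F(w)=\begin{pmatrix}-A^T\lambda\\Ax-b\end{pmatrix}.$$

Ergodic rates for this VI are usually stated for the gap $\theta(\bar x)-\theta(x)+(\bar w-w)^TF(w)$. Its supremum over the test points $w=(x^*,\lambda)$ with $\|\lambda\|\le2$ is

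$$\mathcal E(\bar x):=\theta(\bar x)-\theta(x^*)+2\|A\bar x-b\|.\tag{1.2}$$

When $\|\lambda^*\|\le1$, this quantity bounds both $|\theta(\bar x)-\theta(x^*)|$ and $\|A\bar x-b\|$.

The alternating direction method of multipliers (ADMM) is built on the following sweep. Given $x^k$, $\lambda^k$ and $\beta_k>0$, compute, for $i=1,\dots,m$ in turn,

$$x_i^{k+1}\in\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac{\beta_k}2\Big\|\sum_{j<i}A_jx_j^{k+1}+A_ix_i+\sum_{j>i}A_jx_j^k-b\Big\|^2\Big\}.\tag{1.3}$$

In VI form, (1.3) reads

$$\theta_i(x_i)-\theta_i(x_i^{k+1})\ge(g_i^{k+1})^TA_i(x_i-x_i^{k+1})\quad\forall\,x_i\in\mathcal X_i,\tag{1.4a}$$

where

$$g_0^{k+1}=\lambda^k-\beta_k(Ax^k-b),\qquad g_i^{k+1}=g_{i-1}^{k+1}-\beta_kA_i(x_i^{k+1}-x_i^k).\tag{1.4b}$$

For $m=2$, the classical multiplier update gives an ergodic $\mathcal O(1/t)$ rate [5]. For $m=3$ it may diverge [2]. Convergence is known under strong convexity assumptions [9, 15], and under an error bound with a sufficiently small dual step [6]. Xu and Wang [16] recently showed that no problem-independent dual step suffices, even when the third constraint matrix is the identity.

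General convex problems are therefore treated by changing the primal part of the method. One can correct the primal variables by substitution, which restores the $\mathcal O(1/t)$ rate [4]. One can also use a proximal Jacobian step [3], or give different blocks different multipliers [1, 11].

Ma [10] observed that a primal correction can take the iterate out of $\mathcal X$ and destroy its sparsity or low rank. He proposed to keep the primal predictor unchanged and to correct the dual variable alone. For four customized proximal point algorithms with one or two blocks, he showed that this preserves the $\mathcal O(1/t)$ rate. His correction for ADMM uses the movement of an individual block in addition to the constraint residual. His conclusions suggest extensions to Jacobian and partially parallel predictors, and leave aside the fully sequential sweep (1.3).

Can a dual correction that reads the individual blocks give (1.3) the same rate? We study this question in the following general form.

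> **Dual-only correction for (1.1)**
>
> 1. **Correction step.** A deterministic rule chooses $\lambda^k$ and $\beta_k>0$. It may use $A_1,\dots,A_m$, $b$, the horizon $t$, and all iterates $x^0,\dots,x^k$ with their objective values.
> 2. **Prediction step.** The sweep (1.3) gives $x^{k+1}$, which is not modified.
> 3. **Output.** After $t$ sweeps, return $\bar x$ with $\bar x_i\in\operatorname{conv}\{x_i^0,\dots,x_i^t\}$ for each $i$.

Unlike the relaxed ADMM of [10], this framework keeps the multiplier fixed during a sweep. Some such restriction is needed. The $i$-th subproblem sees the other variables only through $\lambda-\beta\sum_{j\ne i}A_jx_j$, so arbitrary changes of $\lambda$ between blocks could imitate any primal correction.

Let $\mathcal P_m$ be the class of problems (1.1), of any dimension and with a starting point $x^0\in\mathcal X$, such that

$$\|\lambda^*\|\le1,\qquad\theta(x^0)-\theta(x^*)\le1,\qquad\|A_i(x_i^0-x_i^*)\|\le1\quad(1\le i\le m).$$

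Let $\mathcal B_m\subset\mathcal P_m$ be the subclass in which $\|A_i(x_i-x_i^0)\|\le1$ for all $x_i\in\mathcal X_i$ and all $i\ge3$. The first two blocks may be unbounded, so $\mathcal B_2=\mathcal P_2$. Write $\mathcal E_t(\mathcal C)$ for the infimum, over all dual-only corrections, of the worst value of (1.2) on a class $\mathcal C$. For $m\ge3$ we prove

$$\mathcal E_t(\mathcal P_m)\ \ge\ \varepsilon_{m,t}:=\frac1{10\,m\,t\,(m-2)!}\Big(\frac{\ln(mt)}{2\pi}\Big)^{m-2}\qquad(t\ge1),\tag{1.5}$$

$$\frac{\ln(3t)}{60\pi t}\ \le\ \mathcal E_t(\mathcal B_m)\ \le\ 11m^3\,\frac{(\ln t)^{m-3/2}}t\qquad(t\ge8).\tag{1.6}$$

Thus the ergodic rate of [10, Theorem 5.7] does not extend to a sweep over three blocks, whereas on $\mathcal B_m$ it extends up to logarithmic factors for every $m$. The lower bounds exceed the familiar $\Omega(1/t)$ bound for linearly constrained problems [13]. The hard problems have $A_i=I$, so the primal correction of [4] solves them at rate $\mathcal O(1/t)$. To our knowledge, both this separation and the upper bound in (1.6) are new.

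Several of our tools are classical. The lower bound uses Nemirovsky's rotation argument [12] and the Bernstein–Walsh principle along analytic discs (see [8]). Products of projections onto complex lines also appear in [14]. The upper bound combines subgradient inequalities in the manner of Zames–Falb multipliers [17] and uses Kaluza's sign argument [7].

Section 2 presents the correction, and Section 3 establishes its convergence and ergodic rate. Section 4 proves the lower bounds and can be read independently. Section 5 states what remains open. From now on $m\ge3$.

## 2 A dual correction with blockwise averaging

Fix $\beta>0$ and $\delta\in(0,\frac12]$, and put $\alpha=1-\delta$. Define three sequences by

$$(1-q)^\alpha=\sum_{k\ge0}\omega_kq^k,\qquad(1-q)^{-\alpha}=\sum_{k\ge0}a_kq^k,\qquad(1-q)^{-1-\alpha}=\sum_{k\ge0}S_kq^k.$$

Then $\omega_0=a_0=S_0=1$, and for $k\ge1$,

$$\omega_k<0,\qquad a_k=\Big(1-\frac\delta k\Big)a_{k-1}=S_k-S_{k-1}=\frac\alpha kS_{k-1},\qquad S_k\ge(k+1)^\alpha.\tag{2.1}$$

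The last inequality follows from $1+\alpha/k\ge(1+1/k)^\alpha$. We give each block its own weight:

$$\eta_i=\tfrac18\,\delta^{2(m-i)}\quad(2\le i\le m),\qquad\eta_1=\tfrac12\eta_2 .$$

> **Dual-corrected ADMM for (1.1).** For $k=0,1,\dots$:
>
> 1. Determine $\bar x_i^k$, $i=1,\dots,m$, from
> $$(1-\eta_i)\bar x_i^k+\eta_i\sum_{l=0}^k\omega_{k-l}S_l\bar x_i^l=x_i^k.\tag{2.2a}$$
> 2. With $\bar r^l=A\bar x^l-b$, set
> $$\lambda^k=\beta\Big\{Ax^k-b-(1-\eta_1)\frac{a_{k+1}}{S_{k+1}}\bar r^k+\eta_1\sum_{l=0}^k(\omega_{k+1-l}-\omega_{k-l})S_l\bar r^l\Big\}.\tag{2.2b}$$
> 3. Compute $x^{k+1}$ by (1.3) with $\beta_k=\beta$.
>
> The output after $t$ sweeps is $\bar x^t$.

The coefficient of $\bar x_i^k$ in (2.2a) is a positive scalar, so the first step is explicit, and $\bar x^0=x^0$. The correction solves no additional subproblem. It does keep the whole history, and it needs $\mathcal O(mk)$ vector operations at step $k$.

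We first check that $\bar x^t$ is an admissible output.

**Lemma 2.1.** *Fix a block $i$, and write the solution of (2.2a) as $S_k\bar x_i^k=\sum_{j=0}^kW_{kj}x_i^j$. Then*

$$W_{kj}\ge0,\qquad\sum_{j=0}^kW_{kj}=S_k,\qquad W_{kj}\le W_{k-1,j}\quad(j<k).$$

*Proof.* Write $\eta=\eta_i$, and set $W_{kj}=0$ for $k<j$. The weights satisfy

$$\frac{1-\eta}{S_k}W_{kj}+\eta\sum_{l=j}^k\omega_{k-l}W_{lj}=\mathbf 1_{\{k=j\}}.\tag{2.3}$$

They are nonnegative by induction, because $\omega_n<0$ for $n\ge1$. Since $\sum_l\omega_{k-l}S_l=1$, equation (2.2a) maps a constant sequence to itself. This gives the row sums.

Now fix $j$ and put $y_l=W_{lj}-W_{l-1,j}$. Let $\kappa_n=\omega_0+\dots+\omega_n=\prod_{l=1}^n(1-\alpha/l)$. Then (2.3) becomes

$$\sum_{l=j}^kC_{kl}\,y_l=\mathbf 1_{\{k=j\}},\qquad C_{kl}=\frac{1-\eta}{S_k}+\eta\kappa_{k-l}>0.$$

For $0\le l<k$, the ratio $\gamma_l=C_{kl}/C_{k-1,l}$ is a weighted mean of $k/(k+\alpha)$ and $1-\alpha/(k-l)$. The second number is the smaller one. As $l$ increases, this number decreases and its weight $\eta\kappa_{k-1-l}/C_{k-1,l}$ increases. Hence $\gamma_l$ is nonincreasing in $l$.

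Let $k>j$, and suppose that $y_l\le0$ for $j<l<k$. Then

$$C_{kk}y_k=-\sum_{l=j}^{k-1}\gamma_lC_{k-1,l}\,y_l\le-\gamma_j\sum_{l=j}^{k-1}C_{k-1,l}\,y_l\le0 .$$

The last assertion follows by induction on $k$. □

For sequences of vectors $s=(s^0,\dots,s^t)$, define

$$(Ts)^k=\sum_{l=0}^k\omega_{k-l}s^l,\qquad\langle s,s'\rangle=\sum_{k=0}^t(s^k)^Ts'^k .$$

The next lemma explains the choice of the ratio $\eta_{i+1}/\eta_i=\delta^{-2}$.

**Lemma 2.2.** *We have $\langle s,Ts\rangle\ge0$. With $N(s)=\langle s,Ts\rangle^{1/2}$,*

$$|\langle s,Ts'\rangle|\le\delta^{-1}N(s)N(s'),\qquad\langle Ts,Ts\rangle\le2N(s)^2 .$$

*Proof.* For $|q|=1$, $q\ne1$, write $1-q=2\cos\varphi\;e^{\mathrm i\varphi}$ with $|\varphi|<\pi/2$. Let $\psi=(1-q)^\alpha$, so that $\operatorname{Re}\psi=|\psi|\cos(\alpha\varphi)$. We have

$$\cos(\alpha\varphi)\ge\sin(\pi\delta/2)\ge\delta,\qquad\cos(\alpha\varphi)\ge(\cos\varphi)^\alpha\ge|\psi|/2,$$

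where the second chain uses the concavity of $\ln\cos$. Thus $|\psi|\le\delta^{-1}\operatorname{Re}\psi$ and $|\psi|^2\le2\operatorname{Re}\psi$.

Put $\hat s(q)=\sum_{k=0}^ts^kq^k$. Parseval's identity, with normalized measure on the unit circle, gives

$$\langle s,Ts'\rangle=\int\psi\,\hat s^*\hat s',\qquad\langle s,Ts\rangle=\int\operatorname{Re}\psi\,\|\hat s\|^2,\qquad\langle Ts,Ts\rangle\le\int|\psi|^2\|\hat s\|^2 .$$

The assertions follow from the two pointwise bounds and the Cauchy–Schwarz inequality. □

## 3 Global convergence and ergodic rate

Fix $t\ge1$, and put

$$u_i^k=A_i(x_i^k-x_i^*),\qquad\bar u_i^k=A_i(\bar x_i^k-x_i^*),$$

$$D=\sum_{i=1}^m\|u_i^0\|,\qquad R=\max_{k\le t}\sum_{i=3}^m\|\bar u_i^k\|.$$

By Lemma 2.1, $R\le\sum_{i\ge3}\operatorname{diam}(A_i\mathcal X_i)$. We also use the tail sums and their differences

$$v_j^k=\sum_{i=j}^m\bar u_i^k,\qquad p_j^k=v_j^k-v_j^{k-1},\qquad s_j^k=S_kv_j^k-S_{k-1}v_j^{k-1},$$

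with $s_j^0=v_j^0$ and $v_{m+1}^k=0$. Note that $v_1^k=\bar r^k$. Finally, define

$$I_k=\eta_1(s_1^k)^T\big(S_k\bar r^k-(Ts_2)^k\big)+\sum_{j=2}^m\eta_j(s_j^k)^T\big(T(s_j-s_{j+1})\big)^k\qquad(k\ge0),$$

$$J_k=(1-\eta_1)(s_1^k)^T\Big(\frac{s_1^k}{S_k}-p_2^k\Big)+\sum_{j=2}^m(1-\eta_j)(s_j^k)^T(p_j^k-p_{j+1}^k)\qquad(k\ge1).$$

**Lemma 3.1.** *The sequences generated by (2.2) and (1.3) satisfy*

$$S_t\big(\theta(\bar x^t)-\theta(x^*)\big)\le\theta(x^0)-\theta(x^*)-\beta\sum_{k=1}^t(I_k+J_k).$$

*Proof.* Fix $i$. For $k\ge1$, Lemma 2.1 gives

$$s_i^k-s_{i+1}^k=S_k\bar u_i^k-S_{k-1}\bar u_i^{k-1}=a_ku_i^k+\sum_{j<k}(W_{k-1,j}-W_{kj})(u_i^k-u_i^j),$$

and all coefficients on the right are nonnegative. Let $\phi_j=\theta_i(x_i^j)-\theta_i(x_i^*)$. Applying (1.4a) at $x_i^k$ with the test points $x_i^*$ and $x_i^j$, we obtain

$$(g_i^k)^T(s_i^k-s_{i+1}^k)\ge\sum_jW_{kj}\phi_j-\sum_jW_{k-1,j}\phi_j .$$

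Sum over $k$, apply Jensen's inequality, and then sum over $i$. The result is

$$S_t\big(\theta(\bar x^t)-\theta(x^*)\big)\le\theta(x^0)-\theta(x^*)+\sum_{k=1}^t\sum_{i=1}^m(g_i^k)^T(s_i^k-s_{i+1}^k).$$

By (1.4b), the inner sum equals

$$(s_1^k)^Tg_0^k-\beta\sum_{j=1}^m(s_j^k)^T(u_j^k-u_j^{k-1}).\tag{3.1}$$

For $k\ge1$, equations (2.2a) and (2.2b) give, respectively,

$$u_j^k-u_j^{k-1}=(1-\eta_j)(p_j^k-p_{j+1}^k)+\eta_j\big(T(s_j-s_{j+1})\big)^k,$$

$$g_0^k=-\beta\Big\{(1-\eta_1)\frac{a_k}{S_k}\bar r^{k-1}+\eta_1\big(S_k\bar r^k-(Ts_1)^k\big)\Big\}.$$

Insert these identities into (3.1), and use $s_1^k=S_kp_1^k+a_k\bar r^{k-1}$. Then (3.1) equals $-\beta(I_k+J_k)$. □

We estimate the two sums separately.

**Lemma 3.2.** $\displaystyle\sum_{k=1}^tI_k\ge\frac{\eta_1}2S_t^2\|\bar r^t\|^2-\frac18D^2$.

*Proof.* Write $N_j=N(s_j)$. Since $S_k\bar r^k=\sum_{l\le k}s_1^l$,

$$\sum_{k=0}^t(s_1^k)^TS_k\bar r^k=\tfrac12S_t^2\|\bar r^t\|^2+\tfrac12\langle s_1,s_1\rangle .$$

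Lemma 2.2 gives $\langle s_1,Ts_2\rangle\le\frac12\langle s_1,s_1\rangle+N_2^2$. For $2\le j<m$, it also gives

$$\eta_j\langle s_j,Ts_{j+1}\rangle\le\sqrt{\eta_j\eta_{j+1}}\,N_jN_{j+1}\le\tfrac12\eta_jN_j^2+\tfrac12\eta_{j+1}N_{j+1}^2 .$$

Therefore

$$\sum_{k=0}^tI_k\ge\frac{\eta_1}2S_t^2\|\bar r^t\|^2+\Big(\frac{\eta_2}2-\eta_1\Big)N_2^2=\frac{\eta_1}2S_t^2\|\bar r^t\|^2 .$$

It remains to subtract $I_0=\sum_{j=1}^m\eta_j(v_j^0)^Tu_j^0\le D^2/8$. □

**Lemma 3.3.** $\displaystyle\sum_{k=1}^tJ_k\ge-\frac12D^2-\frac{mR^2}\delta$.

*Proof.* Fix $k\ge1$. Write $p_j=p_j^k$ and $d_j=p_j-p_{j+1}=\bar u_j^k-\bar u_j^{k-1}$.

Since $S_k\le2S_{k-1}$, completing the square shows that the first term of $J_k$ is at least $-\frac12(1-\eta_1)S_{k-1}\|p_2\|^2$. In the other terms we use $s_j^k=S_{k-1}p_j+a_kv_j^k$. This gives

$$J_k\ge S_{k-1}\Big\{\sum_{j\ge2}(1-\eta_j)p_j^Td_j-\frac{1-\eta_1}2\|p_2\|^2\Big\}+a_k\sum_{j\ge2}(1-\eta_j)(v_j^k)^Td_j.\tag{3.2}$$

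Because $2p_j^Td_j=\|p_j\|^2-\|p_{j+1}\|^2+\|d_j\|^2$, the expression in braces equals

$$\frac12\sum_{j\ge2}(1-\eta_j)\|d_j\|^2-\frac12\sum_{j\ge2}(\eta_j-\eta_{j-1})\|p_j\|^2 .$$

Moreover,

$$\|p_j\|^2\le(m-j+1)\sum_{i\ge2}\|d_i\|^2,\qquad\sum_{j\ge2}(m-j+1)\eta_j\le\frac18\sum_{n\ge1}n4^{1-n}=\frac29 .$$

Hence the expression in braces is at least $\frac12(\frac78-\frac29)\sum_{j\ge2}\|d_j\|^2\ge\frac14\sum_{j\ge2}\|d_j\|^2$.

In the last sum of (3.2), we have $\|v_j^k\|\le R$ for $j\ge3$, and $v_2^k=\bar u_2^k+v_3^k$. We also have $2(\bar u_2^k)^Td_2\ge\|\bar u_2^k\|^2-\|\bar u_2^{k-1}\|^2$. It follows that

$$\begin{aligned}J_k&\ge\frac{1-\eta_2}2a_k\big(\|\bar u_2^k\|^2-\|\bar u_2^{k-1}\|^2\big)+\sum_{j\ge2}\Big(\frac{S_{k-1}}4\|d_j\|^2-a_kR\|d_j\|\Big)\\&\ge\frac{1-\eta_2}2a_k\big(\|\bar u_2^k\|^2-\|\bar u_2^{k-1}\|^2\big)-mR^2\frac{a_k^2}{S_{k-1}} .\end{aligned}$$

Since $a_k$ decreases and $a_k\le1$, summation by parts shows that the first terms add up to at least $-\frac12\|u_2^0\|^2$. By (2.1),

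$$\frac{a_k^2}{S_{k-1}}\le\frac{a_{k-1}}k=\frac{a_{k-1}-a_k}\delta,$$

and these numbers add up to at most $1/\delta$. □

**Theorem 3.4.** *Let $\Delta=\max\{\theta(x^0)-\theta(x^*),0\}$. For every $t\ge1$ and every $\lambda$, the output of (2.2) satisfies*

$$\theta(\bar x^t)-\theta(x^*)-\lambda^T(A\bar x^t-b)\le\frac1{(t+1)^{1-\delta}}\Big\{\Delta+\beta D^2+\frac{m\beta R^2}\delta+\frac{8\|\lambda\|^2}{\beta\,\delta^{2(m-2)}}\Big\}.\tag{3.3}$$

*In particular, suppose that $A_i\mathcal X_i$ is bounded for $i\ge3$. Then, for all fixed $\beta>0$ and $\delta\in(0,\frac12]$, both $|\theta(\bar x^t)-\theta(x^*)|$ and $\|A\bar x^t-b\|$ are $\mathcal O(t^{-1+\delta})$, and every cluster point of $\{\bar x^t\}$ solves (1.1).*

*Proof.* Lemmas 3.1–3.3 give

$$S_t\big(\theta(\bar x^t)-\theta(x^*)\big)+\frac{\beta\eta_1}2S_t^2\|\bar r^t\|^2\le\Delta+\beta D^2+\frac{m\beta R^2}\delta .$$

Combine this with

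$$-S_t\lambda^T\bar r^t\le\frac{\beta\eta_1}2S_t^2\|\bar r^t\|^2+\frac{\|\lambda\|^2}{2\beta\eta_1},\qquad\eta_1=\frac{\delta^{2(m-2)}}{16}.$$

Dividing by $S_t$ and using (2.1), we obtain (3.3).

Under the boundedness assumption, $R$ is bounded independently of $t$. Maximize the left side of (3.3) over $\|\lambda\|\le\|\lambda^*\|+1$, and use $\theta(\bar x^t)-\theta(x^*)\ge-\|\lambda^*\|\|\bar r^t\|$. This gives the two rates. The last assertion follows because $\mathcal X$ is closed and $\theta$ is continuous. □

**Corollary 3.5.** *Let $t\ge8$, $\delta=1/\ln t$ and $\beta=(\ln t)^{m-5/2}$. On every problem in $\mathcal B_m$,*

$$\mathcal E(\bar x^t)\le11m^3\frac{(\ln t)^{m-3/2}}t .$$

*Proof.* In (3.3) we have $\Delta\le1$, $D\le m$, $R\le2(m-2)$, $\|\lambda\|\le2$ and $(t+1)^{\delta-1}\le e/t$. The expression in braces is at most

$$\big(33+m^2+4m(m-2)^2\big)(\ln t)^{m-3/2}\le4m^3(\ln t)^{m-3/2},$$

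and $4e<11$. □

## 4 Lower bounds for all dual-only corrections

Fix $t\ge1$ and write $\varepsilon=\varepsilon_{m,t}$. Since $y^n/n!\le e^y$ for $y\ge0$, we have $\varepsilon<1$.

On problems posed over subspaces, a sweep applies a product of orthogonal projections. A correction that reads every block can use all $m-1$ partial products. We therefore need an inequality for polynomials in $m-1$ variables $h=(h_2,\dots,h_m)$. We write $\partial_m=\partial/\partial h_m$.

### 4.1 A polynomial inequality

Call $h\in\mathbb C^{m-1}$ *realizable* if there are unit vectors $n_1=(1,0)^T,n_2,\dots,n_m$ in $\mathbb C^2$ such that

$$n_1^*(n_jn_j^*)\cdots(n_2n_2^*)\,n_1=\prod_{i=2}^j(1-h_i)\qquad(2\le j\le m).\tag{4.1}$$

**Lemma 4.1.** *Let $F_1=0$, and let $F_2,\dots,F_m\in\mathbb C$ satisfy*

$$|F_j|\le\tfrac12,\qquad|\operatorname{Im}F_j|\le\tfrac14|F_{j-1}|.$$

*Then $h=(F_2^2,\dots,F_m^2)$ is realizable.*

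*Proof.* Take $n_j=(1,K_j)^T/\sqrt{1+|K_j|^2}$ with $K_1=0$. The left side of (4.1) is then

$$\prod_{i=2}^j\frac{1+\overline{K_i}K_{i-1}}{1+|K_i|^2}.$$

We choose $K_j$ inductively, keeping $|K_j|\ge|F_j|$. Write $|K_j|=y/\sqrt{1-y^2}$ with $0\le y<1$. The $j$-th factor equals $1-F_j^2$ exactly when

$$(1-y^2)\,\overline{K_j}K_{j-1}=y^2-F_j^2 .$$

The argument of $K_j$ is free, so it suffices to solve

$$y\sqrt{1-y^2}\,|K_{j-1}|=|y^2-F_j^2| .$$

At $y=|F_j|$, the right side is $2|F_j||\operatorname{Im}F_j|\le\frac12|F_j||K_{j-1}|$, which does not exceed the left side. At $y=1$, the right side is strictly larger than the left. Hence there is a solution $y\in[|F_j|,1)$, and it gives $|K_j|\ge|F_j|$. □

The imaginary part of $F_j$ may thus be comparable to $|F_{j-1}|$. A holomorphic function with bounded imaginary part can have a logarithmically large real part. The next proof uses this fact once for each block after the second.

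**Lemma 4.2.** *There are finitely many realizable points $h^1,\dots,h^M$ and positive weights $\mu_1,\dots,\mu_M$ with sum one such that*

$$\varepsilon^2\,|\partial_mP(0)|\le\Big(\sum_{\nu=1}^M\mu_\nu|P(h^\nu)|^2\Big)^{1/2}\tag{4.2}$$

*for every polynomial $P$ of total degree at most $(m-1)t$.*

*Proof.* Let $\rho=1-1/(mt)$. For $|z|<1/\rho$, define, with the principal logarithm,

$$L(z)=\log\frac2{1-\rho z},\qquad G_j(z)=\frac1{6\,(j-2)!}\Big(\frac{L(z)}{2\pi}\Big)^{j-2}\quad(2\le j\le m).$$

For $|\zeta|=1$, define $h(z,\zeta)$ by

$$h_j=\frac{(z-\rho)(1-\rho z)}z\,G_j(z)^2\quad(j<m),\qquad h_m=\frac{\big(\bar\zeta(z-\rho)+\zeta(1-\rho z)\big)^2}{4z}\,G_m(z)^2 .$$

We first show that $h(z,\zeta)$ is realizable when $|z|=1$. In that case $h_j=F_j^2$, where

$$F_j=|z-\rho|\,G_j(z)\quad(j<m),\qquad F_m=\operatorname{Re}\big(\bar\zeta z^{-1/2}(z-\rho)\big)\,G_m(z),$$

with either choice of the square root. The factor in front of $G_m$ is real and has modulus at most $|z-\rho|=|1-\rho z|$.

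Since $\operatorname{Re}L\ge0$ and $|\operatorname{Im}L|\le\pi/2$,

$$|G_j|\le\frac16e^{|L|/(2\pi)}\le\frac{e^{1/4}}{3\,|1-\rho z|}.$$

Thus $|F_j|\le e^{1/4}/3<\frac12$. The number $F_2$ is real. For $j\ge3$, the inequality $|\operatorname{Im}L^n|\le n|L|^{n-1}|\operatorname{Im}L|$ gives $|\operatorname{Im}G_j|\le\frac14|G_{j-1}|$. Hence Lemma 4.1 applies.

Next we evaluate at the interior point $z=\rho$:

$$h(\rho,\zeta)=(0,\dots,0,r_0\zeta^2),\qquad r_0=\frac{(1-\rho^2)^2}{4\rho}G_m(\rho)^2\ge(1-\rho)^2G_m(\rho)^2 .$$

Since $L(\rho)\ge\ln(mt)$, we get $r_0\ge\frac{100}{36}\varepsilon^2\ge e\,\varepsilon^2$.

Each $h_j$ has at most a simple pole at $z=0$. Therefore $z^{(m-1)t}P(h(z,\zeta))$ is holomorphic near the closed unit disc. Let $\pi_\rho$ be the Poisson measure of the point $\rho$ on the unit circle. The Poisson formula and the bound $\rho^{-(m-1)t}\le e$ give

$$|P(0,\dots,0,r_0\zeta^2)|\le e\int|P(h(z,\zeta))|\,d\pi_\rho(z).$$

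By Cauchy's formula, the mean of the left side over $|\zeta|=1$ is at least $r_0|\partial_mP(0)|$. Let $\mu$ be the distribution of $h(z,\zeta)$ when $z$ has law $\pi_\rho$ and $\zeta$ is independent and uniform. We obtain

$$\varepsilon^2|\partial_mP(0)|\le\int|P|\,d\mu\le\Big(\int|P|^2\,d\mu\Big)^{1/2}.$$

The measure $\mu$ is carried by a compact set of realizable points. For polynomials of the given degree, $\int|P|^2d\mu$ depends on only finitely many moments of $\mu$. By Carathéodory's theorem, a finitely supported probability measure on the same set has the same moments. This proves (4.2). □

### 4.2 The worst-case problem

Regard $\mathcal H=(\mathbb C^2)^M$ as a real Euclidean space, and let $\mathcal N\cong\mathbb C^M$ be its subspace of first coordinates. Choose vectors $n_j^\nu$ that realize $h^\nu$, and put

$$V_j=\{y\in\mathcal H\mid(n_j^\nu)^*y_\nu=0\ \text{ for }\nu=1,\dots,M\}.$$

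In particular, $V_1$ is the orthogonal complement of $\mathcal N$ in $\mathcal H$. For a polynomial $P$ with real coefficients, write

$$[P]=\big(\sqrt{\mu_\nu}\,P(h^\nu)\big)_{\nu=1}^M\in\mathcal N .$$

The right side of (4.2) is $\|[P]\|$, and $c:=[1]$ is a unit vector. We also need the nested real subspaces

$$\mathcal K_k=\{[P]\mid\deg P\le(m-1)k,\ P(0)=0\}.$$

Each block variable lies in the orthogonal sum $\mathcal H\oplus\mathcal Z\oplus\Re f$, where $\dim\mathcal Z=t$ and $\|f\|=1$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$. We take $A_j=I$, $b=0$, $x^0=0$ and

$$\begin{aligned}&\mathcal X_1=V_1\oplus\Re f,\qquad\mathcal X_j=V_j\ \ (1<j<m),\qquad\mathcal X_m=\{y\in V_m\oplus\Re f\mid\|y\|\le1\},\\&\theta_j(y)=c^Ty\ \ (j<m),\qquad\theta_m(y)=(c-\varepsilon f)^Ty .\end{aligned}\tag{4.3}$$

At $\lambda=c$, the Lagrangian equals $-\varepsilon f^Tx_m$. Hence $x^*=(-f,0,\dots,0,f)$ and $\lambda^*=c$ form a saddle point, and $\theta(x^*)=-\varepsilon$. The problem belongs to $\mathcal P_m$, and to $\mathcal B_3$ when $m=3$.

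**Lemma 4.3.** *Apply $k$ sweeps to (4.3), with arbitrary $\beta_l>0$ and with $\Pi\lambda^l\in\mathcal K_l$ for $l<k$. Then there are a number $\tau_k\ge0$ and real polynomials $P_j^k$ of degree at most $(m-1)k$, vanishing at $0$, such that*

$$\Pi x_j^k=[P_j^k],\qquad\partial_mP_j^k(0)=0\ \ (j<m),\qquad\partial_mP_m^k(0)=-\tau_k,\qquad f^Tx_m^k=\varepsilon\tau_k .$$

*Proof.* For $k=0$, take all polynomials and $\tau_0$ to be zero. Since $\mathcal X_1\perp\mathcal N$, we can always take $P_1^k=0$. Suppose that the assertion holds for $k$ and that $\Pi\lambda^k\in\mathcal K_k$.

Put $y_j=g_j^{k+1}-c$. By (1.4b), $\Pi y_0=[Q]$ for a real polynomial $Q$ with $\deg Q\le(m-1)k$ and $Q(0)=-1$. For $j<m$ the set $\mathcal X_j$ is a subspace, so

$$x_j^{k+1}=x_j^k+\beta_k^{-1}\operatorname{Proj}_{\mathcal X_j}y_{j-1},\qquad y_j=(I-\operatorname{Proj}_{\mathcal X_j})\,y_{j-1}.$$

Thus $y_1\in[Q]+\mathcal Z$, and none of $y_1,\dots,y_{m-1}$ has a component along $f$.

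To project onto $\mathcal X_m$, one projects onto $V_m\oplus\Re f$ and then rescales. Hence, for some $\sigma_k\in(0,1]$,

$$x_m^{k+1}=\sigma_k\big\{x_m^k+\beta_k^{-1}(\operatorname{Proj}_{V_m}y_{m-1}+\varepsilon f)\big\}.$$

On the $\nu$-th copy of $\mathbb C^2$, the operator $I-\operatorname{Proj}_{V_j}$ is $n_j^\nu(n_j^\nu)^*$. Subtracting two consecutive instances of (4.1), with the empty product for $j=1$, gives

$$\Pi\operatorname{Proj}_{V_j}y_{j-1}=[H_jQ],\qquad H_j=h_j\prod_{i=2}^{j-1}(1-h_i)\qquad(2\le j\le m).$$

We may therefore take

$$P_j^{k+1}=P_j^k+\frac{H_jQ}{\beta_k}\ \ (1<j<m),\qquad P_m^{k+1}=\sigma_k\Big(P_m^k+\frac{H_mQ}{\beta_k}\Big),\qquad\tau_{k+1}=\sigma_k\Big(\tau_k+\frac1{\beta_k}\Big).$$

Here $\deg H_j\le m-1$ and $H_j(0)=0$. Moreover, $\partial_m(H_jQ)(0)$ is $0$ for $j<m$ and $-1$ for $j=m$. This completes the induction. □

A general rule need not choose $\Pi\lambda^k$ in $\mathcal K_k$. We enforce this by a rotation.

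Let $O$ be an orthogonal map of $\mathcal N\oplus\mathcal Z$, extended by the identity on the orthogonal complement. The *rotated problem* is (4.3) with $\mathcal X_j$ and $c$ replaced by $O\mathcal X_j$ and $Oc$. It has the same $A_j$, $b$ and $x^0$, and it belongs to the same classes. Its subproblems have unique solutions. If $(x^k,\lambda^k,\beta_k)$ is a run on it, then $(O^Tx^k,O^T\lambda^k,\beta_k)$ is a run on (4.3), where $O^T$ acts on each block.

**Lemma 4.4.** *For every deterministic correction rule there is an $O$ such that its run on the rotated problem satisfies $\Pi O^T\lambda^k\in\mathcal K_k$ for $0\le k<t$.*

*Proof.* Start with $O=I$. Let $k<t$, and suppose that the assertion holds for all indices below $k$. By Lemma 4.3, $\Pi O^Tx_j^l\in\mathcal K_k$ for $l\le k$. The vectors $O^Tx_j^l$ have no component in $\mathcal Z$.

Let $\mathcal Z_k$ be the span of the $\mathcal Z$-components of $O^T\lambda^0,\dots,O^T\lambda^{k-1}$. Since $k<\dim\mathcal Z$, there is a unit vector $z\in\mathcal Z$ orthogonal to $\mathcal Z_k$.

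The rule now proposes $\lambda^k$. Let $y$ be the component of $O^T\lambda^k$ in the orthogonal complement of $\mathcal K_k\oplus\mathcal Z_k$ within $\mathcal N\oplus\mathcal Z$. This complement contains $z$. Hence there is an orthogonal map $O'$ of $\mathcal N\oplus\mathcal Z$ that fixes $\mathcal K_k\oplus\mathcal Z_k$ pointwise and satisfies $O'^Ty=\|y\|z$.

The map $O'$ fixes $O^Tx_j^l$ for $l\le k$ and $O^T\lambda^l$ for $l<k$. Replacing $O$ by $OO'$ therefore leaves $x^0,\dots,x^k$ and their objective values unchanged. The rule proposes the same $\lambda^k$, and now $\Pi(OO')^T\lambda^k\in\mathcal K_k$. The earlier inclusions are preserved. □

### 4.3 Worst-case convergence rate

**Theorem 4.5.** *Let $m\ge3$ and $t\ge1$. For every dual-only correction, there is a problem in $\mathcal P_m$ with $A_j=I$ and linear objectives such that*

$$\mathcal E(\bar x)\ge\varepsilon_{m,t}\qquad\text{whenever }\ \bar x_j\in\operatorname{conv}\{x_j^0,\dots,x_j^t\}\ \text{ for all }j.$$

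*There is also such a problem in $\mathcal B_m$ on which $\mathcal E(\bar x)\ge\ln(3t)/(60\pi t)$ for all these $\bar x$.*

*Proof.* Take the rotated problem of Lemma 4.4. After applying $O^T$, we may assume that the problem is (4.3) and that Lemma 4.3 holds for all $k\le t$.

Average the polynomials $P_j^k$ with the weights that define $\bar x_j$, and add the results over $j$. Let $\bar\tau$ be the average of the numbers $\tau_k$ with the weights of the last block. We obtain a polynomial $P$ of degree at most $(m-1)t$ with

$$\Pi A\bar x=[P],\qquad\partial_mP(0)=-\bar\tau,\qquad f^T\bar x_m=\varepsilon\bar\tau .$$

Lemma 4.2 gives

$$\|A\bar x\|\ge\varepsilon^2\bar\tau.\tag{4.4}$$

Since $\|c\|=1$,

$$\mathcal E(\bar x)=c^TA\bar x+2\|A\bar x\|+\varepsilon(1-f^T\bar x_m)\ge\varepsilon^2\bar\tau+\varepsilon-\varepsilon^2\bar\tau=\varepsilon .$$

For the second assertion, set $\mathcal X_j=\{0\}$ and $\theta_j=0$ for $j\ge4$. The given rule then acts as a rule for three blocks. The three-block construction yields a problem in $\mathcal B_m$ with error at least $\varepsilon_{3,t}=\ln(3t)/(60\pi t)$. □

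Theorem 4.5 and Corollary 3.5 prove (1.5) and (1.6). The rate in [10] is stated for a fixed penalty and the uniform average. In that setting the power of the logarithm doubles.

**Theorem 4.6.** *Let $m\ge3$ and $t\ge1$. For every dual-only correction with $\beta_k\equiv\beta$, there is a problem in $\mathcal P_m$ with linear objectives, posed over subspaces, such that*

$$\|A\bar x-b\|\ge\frac1{200\,m^2((m-2)!)^2\,\beta\,t}\Big(\frac{\ln(mt)}{2\pi}\Big)^{2(m-2)}$$

*both for the last iterate $\bar x=x^t$ and for the average $\bar x=\frac1t\sum_{k=1}^tx^k$.*

*Proof.* In (4.3), take $\mathcal X_m=V_m$ and $\theta_m(y)=c^Ty$. Then $(0,c)$ is a saddle point. The proofs of Lemmas 4.3 and 4.4 apply with $\sigma_k=1$ and without the assertion on $f^Tx_m^k$. Thus $\tau_k=k/\beta$. For both choices of $\bar x$ we have $\bar\tau\ge t/(2\beta)$, and (4.4) gives the result. □

## 5 Conclusions

We have examined how far the dual-only correction of [10] extends to the sequential multi-block sweep. From three blocks on, no deterministic choice of multipliers, penalties and averaging weights gives a dimension-free $\mathcal O(1/t)$ rate. If the blocks after the second are bounded, a linear correction that averages each block differently loses only a power of $\ln t$.

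The exact power remains open. On $\mathcal B_3$ it lies between $1$ and $3/2$, and on $\mathcal B_m$ between $1$ and $m-3/2$. The stronger bound (1.5) uses unbounded middle blocks when $m\ge4$, and we have no comparable upper bound on all of $\mathcal P_m$. Our hard problems depend on $t$, so they do not exclude faster convergence on each fixed problem. Finally, the upper bound concerns blockwise averages. These lie in $\mathcal X$ but need not be sparse or of low rank, and we do not know whether the last iterate can attain the same rate.
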